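\documentclass[a4paper,11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\overline{b}}
\newcommand{\Kb}{\overline{K}}

\begin{document}

\title{On the critical transaction costs in the dividend problem with random funding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize expected discounted dividends minus funding costs in the classical risk model, when capital can be raised only at the jump times of an independent Poisson process and costs $\phi\geq1$ per unit. The claim size distribution is arbitrary. We prove that a band strategy is optimal and find the exact costs above which dividends and funding separate in all such models. Let $\rho>0$ be the arrival rate of investors divided by the sum of claim intensity and discount rate. There is an explicit $\phi^*(\rho)\in(1,2)$ such that for $\phi\geq\phi^*(\rho)$ this strategy never raises capital at or across a dividend barrier. In particular, a single barrier is then optimal for zero initial capital. For every smaller $\phi$ there are models with the same $\rho$ and Erlang claims in which the insurer raises capital while paying dividends, and no barrier strategy is optimal even from zero. For $\phi\geq e$ funding is confined to levels below the lowest barrier, and this constant is sharp too. As a by-product we show that in the problem without funding the marginal value of the surplus can grow by at most the factor $e$ as the surplus increases.
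\end{abstract}

\section{Introduction and first considerations}

\subsection{Overview}
This article is concerned with an insurer who pays dividends from a compound Poisson surplus process and meets investors at the jump times of an independent Poisson process with intensity $\beta$. At these times, and only then, any amount of capital can be raised at a cost of $\phi\geq1$ per unit. The model is due to Strini \& Thonhauser \cite{StTh}, who solved it for exponential claims. Their optimal strategy has two levels $a^*\leq b^*$: dividends are paid at the barrier $b^*$, and an investor who finds the surplus below $a^*$ lifts it to $a^*$. For general claims they expect a band strategy to be optimal.

We confirm this expectation for every claim size distribution. By itself, however, a band structure says little, and funding raises a question which the classical problem does not have. For $\beta=0$ the surplus can only move down through the bands, so that an insurer who starts at zero needs just one barrier, whatever the claims are. An investor, in contrast, can lift the surplus over a barrier. Can it be optimal to buy expensive capital at a level where the premiums are being paid out? If not, the basic order found in \cite{StTh} survives for general claims. If so, even an insurer starting at zero may need several barriers.

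Our main result answers this question. Let $\lambda$ be the claim intensity, $\delta$ the discount rate and $\beta>0$. We set
\begin{equation}\label{eq:phistar}
\rho=\frac{\beta}{\lambda+\delta},\qquad
\phi^*(\rho)=\frac{\zeta(1-e^{-\zeta})}{\rho},\quad\text{where $\zeta>0$ solves }\ \zeta-1+e^{-\zeta}=\rho.
\end{equation}
The function $\phi^*$ decreases from $2$ to $1$. There are three regimes.
\begin{itemize}
\item If $\phi\geq e$, then for every claim size distribution and premium rate our optimal strategy raises capital only below the lowest dividend barrier, and never across it.
\item If $\phi^*(\rho)\leq\phi<e$, there are models in which it raises capital above the lowest barrier, but it never does so at or across a barrier. For initial capital up to the lowest barrier, a barrier strategy is still optimal in every model.
\item If $1\leq\phi<\phi^*(\rho)$, there are models with Erlang claims in which it raises capital at a barrier, and no barrier strategy is optimal for zero initial capital.
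\end{itemize}
In the examples $\rho$ and $\phi$ are prescribed, while we choose the claims, the premium rate and the ratio $\delta/\lambda$. The two thresholds are sharp in this sense. We do not assert that the number of bands is finite.

For $\beta=0$ the optimality of band strategies was proved by Gerber \cite{Gerb}; see Azcue \& Muler \cite{AzMu} and Schmidli \cite{Schm} for the control theoretic treatment, and Albrecher \& Garcia Flores \cite{AlGF} for the computation of bands. More specific results usually rest on assumptions about the shape of the claim size distribution. Loeffen \cite{Loef} and Loeffen \& Renaud \cite{LoRe} obtain a single barrier for completely monotone densities and for log-convex tails, respectively, and Miao \cite{Miao} studies the corresponding question in renewal models. Our estimates need no such assumption, and to our knowledge they are new also for $\beta=0$. There they show that the classical value function $V_0$, which need not be concave, always satisfies
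\[
V_0'(y)\leq e\,V_0'(x),\qquad 0\leq x\leq y,
\]
with the best possible constant.

Capital injections which are available at all times are studied by Kulenko \& Schmidli \cite{KuSc} when they are compulsory. Loeffen \& Palmowski \cite{LoPa} treat optional injections, with a lower cost at non-negative surplus, for log-convex tails. Zhang et al.\ \cite{ZhChYa} analyse injections at random dates without dividends. In corporate finance, randomly arriving investors appear in the diffusion model of Hugonnier et al.\ \cite{HuMM}, where a lumpy investment option can produce several payout regions. In our model the claims alone produce them.

After fixing the model we construct a solution of the HJB-equation by a fixed point argument and read off a band strategy. This step uses standard tools. The core of the article is formed by two inequalities for renewal equations with a decreasing kernel, which give the two thresholds, and by a limiting argument which shows that they are sharp. A verification theorem and an explicitly solved example follow.

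\subsection{Model setup}
We use the model of \cite{StTh}. The aggregate claims are $S_t=\sum_{i=1}^{N_t}Y_i$, where $N$ is a Poisson process with intensity $\lambda>0$ and the $Y_i$ are independent with common distribution function $F_Y$. We only assume $F_Y(0)=0$. Atoms and an infinite mean are allowed, and the premium rate $c>0$ need not satisfy the net profit condition. Investors arrive at the jumps of a Poisson process $B$ with intensity $\beta\geq0$. The processes $N$, $B$ and the claim sizes are independent, and we work with the completed filtration generated by $S$ and $B$.

A strategy consists of an adapted, non-decreasing and left-continuous dividend process $L$ with $L_0=0$, and of a previsible funding process $f\geq0$. For initial capital $x\geq0$ the controlled surplus and its time of ruin are
\[
X_t=x+ct-S_t-L_t+\int_0^tf_s\,dB_s,\qquad \tau=\inf\{t\geq0: X_t<0\}.
\]
Dividends must not make the surplus negative, so ruin can only be caused by a claim.

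\subsection{Optimization problem and value function}
Let $\delta>0$ and $\phi\geq1$. A strategy is admissible if $\E_x[\int_0^\tau e^{-\delta t}(dL_t+\phi f_t\,dB_t)]<\infty$. With $\Theta$ denoting the set of these strategies, the value function is
\[
V(x)=\sup_{(L,f)\in\Theta}\E_x\left[\int_0^\tau e^{-\delta t}\,dL_t-\phi\int_0^\tau e^{-\delta t}f_t\,dB_t\right].
\]
Functions on $[0,\infty)$ are extended by zero to negative arguments, and $g'$ denotes the right derivative. We put
\begin{align*}
\cM g(x)&=(\lambda+\delta)g(x)-\lambda\int_{[0,x]}g(x-y)\,dF_Y(y),\\
\cG g(x)&=\sup_{f\geq0}\{g(x+f)-g(x)-\phi f\}.
\end{align*}
The HJB-equation of the problem is then
\begin{equation}\label{eq:HJB}
\max\big\{cg'(x)-\cM g(x)+\beta\,\cG g(x),\ 1-g'(x)\big\}=0.
\end{equation}

A \emph{barrier strategy} with level $b\geq0$ pays out any excess over $b$ at once, pays dividends at rate $c$ at the level $b$, and pays nothing below $b$. Its funding process is arbitrary. The two-level strategies of \cite{StTh} are special barrier strategies.

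\section{Solution of the optimization problem}

In this section we construct a solution $v$ of \eqref{eq:HJB} and study it by analytic means. Section \ref{sec:ver} shows that $v=V$.

\subsection{An embedded deterministic problem}
As is usual for piecewise deterministic processes \cite{Davis}, we first optimize up to the next jump; see also \cite[Section 3]{Miao} for the dividend problem. Let $\gamma=\lambda+\delta+\beta$, and let $\cN$ be the set of continuous non-decreasing functions $n:[0,\infty)\to[0,c/\delta]$. It is complete in the supremum norm. For $n\in\cN$ and $g(x)=x+n(x)$ define
\begin{align}
j(x)&=c-\gamma x+\lambda\int_{[0,x]}g(x-y)\,dF_Y(y)+\beta\sup_{f\geq0}\{g(x+f)-\phi f\}\notag\\
&=\gamma n(x)+c-\cM g(x)+\beta\,\cG g(x),\label{eq:j}\\
J(y,z)&=\frac1c\int_y^ze^{-\gamma(t-y)/c}j(t)\,dt+\frac1\gamma e^{-\gamma(z-y)/c}j(z),\qquad 0\leq y\leq z,\notag
\end{align}
and
\[
w(y)=\sup_{z\geq y}J(y,z),\qquad \cT n(x)=\sup_{0\leq y\leq x}w(y).
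\]
Here $x+J(y,z)$ is the value of paying down from $x$ to $y$, saving up to $z$ and staying there, if $g$ is the value after the first jump.

\begin{lemma}\label{lem:T}
For $n\in\cN$ the suprema defining $w$ and $\cT n$ are attained, both functions are locally Lipschitz, and
\begin{equation}\label{eq:super}
\gamma\,\cT n\geq j\ \text{ everywhere},\qquad c\,(\cT n)'\leq\gamma\,\cT n-j\ \text{ almost everywhere}.
\end{equation}
The map $\cT$ is a contraction of $\cN$ into itself.
\end{lemma}

\begin{proof}
Since $n$ is uniformly continuous, $\cG g$ is continuous, and $0\leq\cG g\leq c/\delta$. The function $j(x)+\gamma x$ is non-decreasing and right-continuous, so $j$ is upper semicontinuous. Moreover $j(0)\geq c$ and $j(x)\leq\gamma c/\delta-\delta x$. The number $\gamma J(y,z)$ is a weighted average of the values of $j$ on $[y,z]$, hence $0<\cT n\leq c/\delta$. For $y\leq t\leq z$ we have
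\begin{equation}\label{eq:flow}
J(y,z)=\frac1c\int_y^te^{-\gamma(r-y)/c}j(r)\,dr+e^{-\gamma(t-y)/c}J(t,z).
\end{equation}
If $z_0$ maximizes $j$ on $[y,\infty)$, this gives $J(y,z)\leq J(y,z_0)$ for $z>z_0$. So $w(y)$ is attained, by upper semicontinuity.

Let $h>0$. From $j(t+h)\geq j(t)-\gamma h$ we get $w(y+h)\geq w(y)-h$, and \eqref{eq:flow} yields
\begin{equation}\label{eq:wflow}
w(y)\geq\frac1c\int_y^{y+h}e^{-\gamma(r-y)/c}j(r)\,dr+e^{-\gamma h/c}w(y+h).
\end{equation}
Thus $w$ and its running maximum $\cT n$ are locally Lipschitz, and $\cT n\in\cN$.

The first part of \eqref{eq:super} follows from $J(x,x)=j(x)/\gamma$. For the second part let $x>0$ be a point where $w$ and $\cT n$ are differentiable. If $\cT n(x)>w(x)$, then $(\cT n)'(x)=0$ and the first part applies. Otherwise $\cT n-w$ has a minimum at $x$, the two derivatives agree, and we let $h\downarrow0$ in \eqref{eq:wflow}.

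Finally, changing $n$ by at most $\varepsilon$ changes $j$ by at most $(\lambda+\beta)\varepsilon$, and hence $\cT n$ by at most $(\lambda+\beta)\varepsilon/\gamma$.
\end{proof}

\subsection{The resulting band strategy}
From now on $n$ is the fixed point of $\cT$, and $j,J,w$ belong to it. We write
\[
v(x)=x+n(x),\qquad M=\cM v,\qquad G=\cG v,\qquad \Lambda=M-\beta G=\gamma n+c-j,
\]
and define subsets of $[0,\infty)$ by
\[
\cA=\{\Lambda=c\},\qquad \cB=\{n>w\},\qquad \cC=[0,\infty)\setminus(\cA\cup\cB).
\]

\begin{theorem}\label{thm:band}
The sets $\cA,\cB,\cC$ form a partition of $[0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] The set $\cA$ is non-empty and compact.
\item[(b)] For $x\in\cC$ there is $z\in\cA$ with $z>x$ and $[x,z)\subset\cC$. For $x\in\cB$ there is $p\in\cA$ with $p<x$ and $(p,x]\subset\cB$.
\item[(c)] The right derivative $v'$ exists everywhere and $1\leq v'\leq\Lambda/c$. We have $v'=1$ on $\cA\cup\cB$ and $v'=\Lambda/c$ on $\cA\cup\cC$.
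\end{itemize}
In particular $v$ solves \eqref{eq:HJB} at every $x\geq0$.
\end{theorem}

\begin{proof}
The function $\Lambda$ is right-continuous and lower semicontinuous, tends to infinity, and is at least $c$ by \eqref{eq:super}. So $\cA$ is compact. For $x\in\cA$ we have $n(x)=J(x,x)\leq w(x)$, so $x\notin\cB$. Also $1\leq v'\leq\Lambda/c$ almost everywhere by \eqref{eq:super}, and right-continuity of $\Lambda$ gives $v'=1$ on $\cA$.

Let $x\notin\cB$ and choose $z\geq x$ with $n(x)=J(x,z)$. By \eqref{eq:super} the function
\[
t\mapsto e^{-\gamma t/c}n(t)+\frac1c\int_0^te^{-\gamma r/c}j(r)\,dr
\]
is non-increasing, and $\gamma n(z)\geq j(z)$. Hence $n(x)=J(x,z)$ is possible only if this function is constant on $[x,z]$ and $z\in\cA$. It follows that $n(t)=J(t,z)\leq w(t)$ on $[x,z]$ and $cv'=\Lambda$ on $[x,z)$. If $x\in\cC$, then $z>x$, and we may replace $z$ by the first point of $\cA$ to the right of $x$. Since $n(0)=w(0)$, the argument applies to $x=0$ and shows $\cA\neq\emptyset$.

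The set $\cB$ is open, and the running maximum $n$ of $w$ is constant on each of its components. The left endpoint $p$ of a component satisfies $p\notin\cB$ and $v'(p)=1$. As $v'=\Lambda/c>1$ on $\cC$, we get $p\in\cA$.
\end{proof}

We call the points of $\cA$ \emph{barriers} and set $\bl=\min\cA$ and $\bu=\max\cA$. By (b) we have $[0,\bl)\subset\cC$ and $(\bu,\infty)\subset\cB$. So $v(y)-\phi y$ is non-increasing for $y\geq\bu$ and has a smallest maximizer $a(x)$ on $[x,\infty)$. The function $a$ is non-decreasing, $a(x)\leq\max\{x,\bu\}$, and
\[
\cR=\{x:G(x)>0\}=\{x:a(x)>x\}\subset[0,\bu)
\]
is the \emph{funding region}. The \emph{band strategy} acts as follows.
\begin{itemize}
\item On $\cC$ it pays no dividends, on $\cA$ it pays at rate $c$, and on $\cB$ it pays a lump sum which brings the surplus down to the nearest barrier.
\item An investor who finds the surplus at $x$ provides the amount $a(x)-x$.
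\end{itemize}
The strategy of \cite{StTh} corresponds to $\cA=\{b^*\}$ and $\cR=[0,a^*)$.

For the finer analysis we write $M$ as a convolution. Let
\[
k(t)=\delta+\lambda(1-F_Y(t)),\qquad K(t)=\int_0^tk(r)\,dr,
\]
and let $dv$ be the measure with an atom $v(0)>0$ at zero and density $v'$. Fubini's theorem and $v'\geq1$ give
\begin{equation}\label{eq:M}
M(x)=\int_{[0,x]}k(x-z)\,dv(z)\ \geq\ v(0)k(x)+K(x).
\end{equation}
Since $G(\bu)=0$, we have $M(\bu)=c$ and therefore
\begin{equation}\label{eq:top}
\delta\,\bu\leq K(\bu)<c.
\end{equation}
Thus $k/c$ is a non-increasing sub-probability density on $[0,\bu]$. This is the only information about the claims that the next subsection uses.

\subsection{The case of large $\phi$}
We measure time in units of $1/(\lambda+\delta)$ and money in units of $c/(\lambda+\delta)$. This changes neither $\phi$ nor the slopes of $v$, so in the proofs of this subsection we may assume
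\[
c=1,\qquad\lambda+\delta=1,\qquad\beta=\rho.
\]
Put
\[
\psi(z)=z-1+e^{-z},\qquad\chi(z)=1-(1+z)e^{-z}.
\]
Both functions vanish at zero, and $\chi'(z)/\psi'(z)=z/(e^z-1)$ decreases strictly from $1$ to $0$. Hence so does $\chi/\psi$. By \eqref{eq:phistar} we have $\psi(\zeta)=\rho$ and
\[
\eta:=\phi^*(\rho)-1=\frac{\chi(\zeta)}{\psi(\zeta)}.
\]
So $\phi^*$ decreases from $2$ to $1$, and $\phi^*(\rho)<1+1/\rho$.

We write $*$ for convolution on $[0,\infty)$ and repeatedly use the following \emph{positivity principle}. If $p\geq0$ and $E$ are bounded and measurable, and $E(t)\geq\int_{t_0}^tp(t-r)E(r)\,dr$ on $[t_0,T]$, then $E\geq0$ on $[t_0,T]$. This is Gronwall's lemma for the negative part of $E$.

In the next two lemmas $k:[0,\infty)\to[0,1]$ is any non-increasing function with $\int_0^\infty k\leq1$, and $\Kb(t)=1-\int_0^tk$. We fix $0\leq s\leq x$ such that $\theta=k(s)$ and $q=\Kb(x)$ are positive, and set
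\[
\kappa(t)=\frac{k(s+t)}{k(s)}\in[0,1],\qquad h_s(t)=q\,\kappa(t)-\Kb(x+t).
\]
Monotonicity of $k$ gives
\begin{equation}\label{eq:mono}
k(t)\geq\theta\kappa(t),\qquad \Kb(t)\geq\Kb(x+t)\geq\max\{q-\theta t,0\}.
\end{equation}
For $\rho>0$ we choose $\Phi>0$ such that
\begin{equation}\label{eq:Phi}
\rho=\Phi\left(1-\int_0^\infty e^{-\Phi t}k(t)\,dt\right)=\Phi^2\int_0^\infty e^{-\Phi t}\,\Kb(t)\,dt.
\end{equation}
This is possible because the middle expression is continuous in $\Phi$ and lies in $[\Phi-1,\Phi]$.

\begin{lemma}\label{lem:laplace}
For every $T>0$ we have
\[
\int_0^Te^{-\Phi t}h_s(t)\,dt\leq\eta\int_0^Te^{-\Phi t}\,\Kb(t)\,dt.
\]
\end{lemma}

\begin{proof}
Define $t_0\in[0,T]$ by $\int_0^{t_0}e^{-\Phi t}dt=\int_0^Te^{-\Phi t}\kappa(t)\,dt$. Since $\kappa\leq1$ and the weight is decreasing, $t_0\leq\int_0^T\kappa$. Put $z=\Phi t_0$ and $\xi=1-e^{-z}$. By \eqref{eq:mono},
\begin{equation}\label{eq:upper}
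\Phi^2\int_0^Te^{-\Phi t}h_s(t)\,dt\leq\Phi^2\int_0^{t_0}e^{-\Phi t}\big(q-(q-\theta t)\big)\,dt=\theta\chi(z).
\end{equation}
So we may assume $z>0$. Let $A=\Phi^2\int_0^Te^{-\Phi t}\,\Kb(t)\,dt$ and $r=\Phi\Kb(T)$. Integration by parts, $k\geq\theta\kappa$ and the two properties of $t_0$ give
\[
A=r(1-e^{-\Phi T})+\Phi\int_0^T(1-e^{-\Phi t})k(t)\,dt\geq r\xi+\theta\psi(z).
\]
From \eqref{eq:Phi} and the monotonicity of $\Kb$ we also get
\[
A\geq\rho-re^{-\Phi T}\geq\rho-r(1-\xi).
\]
Averaging these bounds with weights $1-\xi$ and $\xi$ yields $A\geq\rho\xi+\theta(1-\xi)\psi(z)$. As $r\geq0$ and $\theta\leq1$,
\[
A\geq\theta\max\big\{\psi(z),\ \rho\xi+(1-\xi)\psi(z)\big\}.
\]
In view of \eqref{eq:upper} it remains to show that this maximum is at least $\chi(z)/\eta$.

For $z\geq\zeta$ the first entry suffices, because $\chi/\psi$ is decreasing. For $z<\zeta$ we use the identities
\[
(1-\xi)\psi(z)=\xi^2-\chi(z),\qquad \chi(z)=\xi+(1-\xi)\ln(1-\xi)=\sum_{i\geq2}\frac{\xi^i}{i(i-1)}.
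\]
They show that
\[
\frac{\rho\xi+(1-\xi)\psi(z)}{\chi(z)}=\Big(1+\frac\rho\xi\Big)\frac{\xi^2}{\chi(z)}-1
\]
is decreasing in $z$. Its value at $z=\zeta$ is $\rho/\chi(\zeta)=1/\eta$.
\end{proof}

\begin{lemma}\label{lem:e}
The locally bounded solution $y_s$ of $y=h_s+k*y$ satisfies $y_s\leq e-1$.
\end{lemma}

\begin{proof}
Let $\sigma=q/\theta$. By \eqref{eq:mono} we have $h_s(t)\leq\theta t$ and $h_s(t)\leq\sigma k(t)$. The function $\bar y(t)=e^{t/\sigma}-1$ satisfies
\[
\bar y(t)-(k*\bar y)(t)=(\Kb*\bar y')(t)\geq\frac1\sigma\int_0^t(q-\theta r)e^{(t-r)/\sigma}\,dr=\theta t.
\]
So $y_s\leq\bar y$ by the positivity principle. For $d=e-1-y_s$ this gives $d(t)\geq e-e^{t/\sigma}\geq0$ on $[0,\sigma]$, and hence $\int_0^\sigma d\geq\sigma$. For $t\geq\sigma$ we obtain
\begin{align*}
d(t)&=(e-1)\Kb(t)-h_s(t)+(k*d)(t)\\
&\geq-\sigma k(t)+k(t)\int_0^\sigma d(r)\,dr+\int_\sigma^tk(t-r)d(r)\,dr\ \geq\ \int_\sigma^tk(t-r)d(r)\,dr.
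\end{align*}
A second application of the positivity principle gives $d\geq0$.
\end{proof}

We return to $v$ and apply the lemmas at points where $v'$ reaches its running minimum.

\begin{proposition}\label{prop:key}
Let $x\in\cA\cup\cC$ and suppose that $\ell=v'(x)$ is the minimum of $v'$ on $[0,x]$.
\begin{itemize}
\item[(a)] If $\beta>0$ and $\phi\geq\ell\,\phi^*(\rho)$, then $G(x)=0$.
\item[(b)] If $\beta G(x)=0$, then $v'\leq e\,\ell$ on $[x,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
On $[\bu,\infty)$ we have $G=0$ and $v'=1$, so let $x<\bu$. We set $k$ equal to zero on $(\bu,\infty)$. This does not affect \eqref{eq:M} on $[0,\bu]$, and by \eqref{eq:top} the two lemmas now apply for every $s\in[0,x]$.

The measure $\mu(dz)=dv(z)-\ell\,dz$ is non-negative on $[0,x]$. From $\ell=M(x)-\beta G(x)$ and \eqref{eq:M} we get
\[
\int_{[0,x]}k(x-z)\,\mu(dz)=\ell\,\Kb(x)+\beta G(x)>0.
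\]
Let $\pi$ be the law of $s=x-z$ under the normalized measure $k(x-z)\,\mu(dz)$. Put $h=\int h_s\,\pi(ds)$ and $u(t)=v'(x+t)/\ell$. For $0\leq t\leq\bu-x$ we split the integral \eqref{eq:M} at $x$ and obtain
\begin{align*}
M(x+t)&=\big(\ell\,\Kb(x)+\beta G(x)\big)\int\frac{k(s+t)}{k(s)}\,\pi(ds)+\ell\big(\Kb(t)-\Kb(x+t)\big)+\ell\,(k*u)(t)\\
&\leq\beta G(x)+\ell\big(h(t)+\Kb(t)+(k*u)(t)\big).
\end{align*}
Since $v'\leq M-\beta G$ everywhere,
\begin{equation}\label{eq:u}
u(t)\leq h(t)+\Kb(t)+(k*u)(t)-\frac\beta\ell\big(G(x+t)-G(x)\big).
\end{equation}

(a) Suppose $G(x)>0$. Let $T=a(x)-x\in(0,\bu-x]$ and $D(t)=\phi t/\ell-\int_0^tu$. For $t\in[0,T]$ we have $a(x+t)=a(x)$, hence $G(x+t)-G(x)=\ell D(t)$. In particular $D(T)=-G(x)/\ell<0$. Substituting $u=\phi/\ell-D'$ in \eqref{eq:u} gives
\[
D'-k*D'-\rho D\geq(\phi/\ell-1)\Kb-h\geq\eta\Kb-h\qquad\text{on }[0,T].
\]
We multiply by $e^{-\Phi r}$ and integrate over $r\in[0,t]$. The right hand side becomes non-negative by Lemma \ref{lem:laplace}. On the left, $D'-k*D'=(D-k*D)'$ because $D(0)=0$. With $E(t)=e^{-\Phi t}D(t)$ and $k_\Phi(t)=e^{-\Phi t}k(t)$, integration by parts therefore yields
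\[
E-k_\Phi*E+(\Phi-\rho)\,1*E-\Phi\,1*k_\Phi*E\geq0.
\]
By \eqref{eq:Phi} we have $\Phi-\rho=\Phi\int_0^\infty k_\Phi$. So the last inequality reads $E\geq p*E$, where
\[
p(r)=e^{-\Phi r}k(r)-\Phi\int_r^\infty e^{-\Phi t}k(t)\,dt.
\]
As $k$ is non-increasing, $0\leq p\leq1$. The positivity principle gives $D(T)\geq0$, a contradiction.

(b) Now \eqref{eq:u} implies $u-1\leq h+k*(u-1)$. The function $\int y_s\,\pi(ds)$ solves the corresponding equation. By the positivity principle and Lemma \ref{lem:e} we get $u-1\leq\int y_s\,\pi(ds)\leq e-1$ on $[0,\bu-x]$.
\end{proof}

\begin{theorem}\label{thm:large}
Let $\beta>0$, and let $c$ and $F_Y$ be arbitrary.
\begin{itemize}
\item[(a)] If $\phi\geq\phi^*(\rho)$, then $\cA\cap\cR=\emptyset$, and $a(x)\leq b$ whenever $x\leq b\in\cA$. Moreover $v'\leq e$ on $[\bl,\infty)$.
\item[(b)] If $\phi\geq e$, then in addition $\cR\subset[0,\bl)$.
\end{itemize}
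\end{theorem}

\begin{proof}
Every $b\in\cA$ satisfies the assumption of Proposition \ref{prop:key} with $\ell=1$. Hence $G(b)=0$, and then $v'\leq e$ on $[b,\infty)$. The identity $G(b)=0$ says that $v(y)-\phi y\leq v(b)-\phi b$ for $y\geq b$, so $a(x)\leq b$ for $x\leq b$. If $\phi\geq e$, then $v'\leq\phi$ on $[\bl,\infty)$, and $G$ vanishes there.
\end{proof}

\subsection{The case of small $\phi$}
The extremal kernel in the two lemmas is the indicator function of $[0,1)$. It corresponds to claims of size one, without safety loading and without discounting. We now approach this degenerate model by genuine ones.

Consider the following conditions on a level $b\geq0$:
\begin{equation}\label{eq:P}
c\big(v(t)-v(0)\big)=\int_0^t\Lambda(r)\,dr\ \text{ for }t\in[0,b],\qquad M(b)=c,\qquad G(b)=0.
\end{equation}
They hold for $b=\bl$ if $\bl\notin\cR$. Theorem \ref{thm:ver} will show that for $\beta>0$ they are necessary for a barrier strategy with level $b$ to be optimal from zero.

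\begin{theorem}\label{thm:small}
Fix $\rho>0$ and $\phi\geq1$. For $m\in\mathbb{N}$ and $\delta\in(0,1)$ consider the model with
\[
\lambda=1-\delta,\qquad\beta=\rho,\qquad c=c_m=1+1/m,
\]
and Erlang claims with shape $m$ and mean one.
\begin{itemize}
\item[(a)] If $\phi<\phi^*(\rho)$, then for every sufficiently large $m$ there is a $\delta$ for which no level satisfies \eqref{eq:P}. In particular $\bl\in\cR$ in this model.
\item[(b)] If $\phi<e$, then for every sufficiently large $m$ there is a $\delta$ for which $\cR\not\subset[0,\bl)$.
\end{itemize}
\end{theorem}

\begin{proof}
If the conclusion of (a) or of (b) fails, then there are infinitely many $m$ such that \eqref{eq:P} has a solution for every $\delta\in(0,1)$. We assume this and consider only such $m$. Since $F_Y(t)\leq(mt)^m/m!\leq(et)^m$, we may also assume $F_Y(t)\leq t/4$ on $[0,1/4]$. Then $F_Y(t)\leq4t$ for all $t\geq0$.

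\emph{Step 1: a critical discount rate.} Fix $m$. For every $\delta$ we have
\begin{equation}\label{eq:zero}
c\leq\Lambda(0)=v(0)-\rho G(0).
\end{equation}
Integrating $cv'\leq M$ and using \eqref{eq:M} gives $(c-K(t))v(t)\leq cv(0)$. Here $K(t)\leq1+\delta t$ and $v(t)\geq t$. The choice $t=(c-1)/(2\delta)$ yields $v(0)\geq(c-1)^2/(4c\delta)$, so $v(0)>c$ for small $\delta$.

For $\delta\geq8/9$ the function $g(x)=x+c$ satisfies $\cG g=0$ and
\[
\cM g(x)=ck(x)+K(x)\geq c-8\lambda x+\delta x\geq c,
\]
with equality at zero. By \eqref{eq:j} the constant $c$ is then the fixed point of $\cT$, so $v(0)=c$.

Next, $n$ depends continuously on $\delta$. Indeed, by the proof of Theorem \ref{thm:band} and by \eqref{eq:top}, $n(x)=J(y,z)$ for some $y\leq x$ and $y\leq z\leq c/\delta$. Mark the quantities of a second discount rate by a tilde, and note that $\gamma=1+\rho$ for both. Then $\tilde n(x)\geq\tilde J(y,z)$. On $[0,c/\delta]$ we have $v\leq2c/\delta$, and hence
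\[
j-\tilde\jmath\leq\frac{2c}{\delta}\,|\delta-\tilde\delta|+(\gamma-\tilde\delta)\|n-\tilde n\|_\infty.
\]
Together with the symmetric estimate this gives $\|n-\tilde n\|_\infty\leq2c\,|\delta-\tilde\delta|/\min\{\delta,\tilde\delta\}^2$. So there is a smallest $\delta_m\in(0,8/9]$ for which $v(0)=c$.

Let $\delta<\delta_m$ and let $b$ satisfy \eqref{eq:P}. Then $v(0)>c$, and \eqref{eq:M} gives $c>ck(b)+K(b)$. Hence $\delta b<c$ and
\[
b\,(1-F_Y(b))\leq K(b)<c\lambda F_Y(b)\leq2F_Y(b),
\]
which forces $b>1/4$. Now let $\delta\uparrow\delta_m$ along a sequence for which these levels converge to some $b_m$. The functions $v$, $G$ and $M$ converge locally uniformly, so the first and the third condition in \eqref{eq:P} pass to the limit. Lower semicontinuity of $M$ gives $M(b_m)\leq c$, and $\Lambda\geq c$ gives equality.

Write $v_m,n_m,G_m,M_m$ for the functions of the model with $\delta=\delta_m$. In this model $b_m$ satisfies \eqref{eq:P} and, in view of \eqref{eq:zero},
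\begin{equation}\label{eq:crit}
v_m(0)=c_m,\qquad G_m(0)=0,\qquad0\in\cA,\qquad \tfrac14\leq b_m\leq c_m/\delta_m.
\end{equation}

\emph{Step 2: the limit $m\to\infty$.} From $c_mv_m'\leq M_m\leq v_m$ and $v_m(0)=c_m$ we see that the $v_m$ are locally Lipschitz, uniformly in $m$. The same then holds for
\[
G_m(t)=\sup_{y\geq t}\{v_m(y)-\phi y\}-v_m(t)+\phi t.
\]
By \eqref{eq:crit} this supremum is at most $c_m$. Along a subsequence we have $v_m\to v_\infty$ and $G_m\to G_\infty$ locally uniformly, $\delta_m\to\delta_\infty$ and $b_m\to b\in[1/4,\infty]$. The function $v_\infty(t)-t$ is non-decreasing on $[0,\infty)$, and
\begin{equation}\label{eq:line}
v_\infty(0)=1,\qquad G_\infty\geq0,\qquad v_\infty(t)+G_\infty(t)\leq1+\phi t.
\end{equation}

The claim sizes converge to one in probability. If $b<1$, then $c_m=M_m(b_m)\to v_\infty(b)\geq1+b$, which is false. If $1\leq b<\infty$, we bound $v_m(b_m-y)$ by $v_m((b_m-y)^+)$ in $M_m(b_m)=c_m$ and obtain
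\[
1\geq v_\infty(b)-(1-\delta_\infty)v_\infty(b-1)\geq1+\delta_\infty.
\]
So $\delta_\infty=0$, and $v_\infty$ has slope one on $[b-1,b]$. If $b=\infty$, then $\delta_\infty=0$ by \eqref{eq:crit}. In both cases $M_m(t)\to v_\infty(t)-v_\infty(t-1)$ for $t\neq1$, and dominated convergence in \eqref{eq:P} gives
\begin{equation}\label{eq:limit}
v_\infty'(t)=v_\infty(t)-v_\infty(t-1)-\rho\,G_\infty(t)\qquad\text{for almost every }t\in(0,b).
\end{equation}

We show that $b=\infty$. Otherwise let $t_0\in[0,b-1]$ be minimal such that $v_\infty$ has slope one on $[t_0,b]$. Since $G_m(b_m)=0$ and $\phi\geq1$, we have $G_m(t)\leq n_m(b_m)-n_m(t)$ for $t\leq b_m$. Hence $G_\infty=0$ on $[t_0,b)$, and \eqref{eq:limit} gives $v_\infty(t)-v_\infty(t-1)=1$ for almost every $t\in(t_0,b)$. If $t_0<1$, this contradicts $v_\infty>1$ on $(0,1)$. If $t_0\geq1$, it implies slope one on $[t-1,t]$ for some $t$ slightly above $t_0$, contrary to the choice of $t_0$.

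\emph{Step 3: conclusion.} Equation \eqref{eq:limit} holds on $(0,\infty)$, and all its terms grow at most linearly by \eqref{eq:line}. We take Laplace transforms at $\zeta$ and use $\zeta-1+e^{-\zeta}=\rho$. This gives
\[
1=\rho\int_0^\infty e^{-\zeta t}\big(v_\infty(t)+G_\infty(t)\big)\,dt\leq\rho\Big(\frac1\zeta+\frac{\phi}{\zeta^2}\Big).
\]
Thus $\phi\geq\zeta(\zeta-\rho)/\rho=\phi^*(\rho)$, which proves (a).

If the conclusion of (b) fails, we run the argument along those $m$ for which $\cR\subset[0,\bl)$ for every $\delta$. At $\delta_m$ we have $\bl=0$. So $\cR=\emptyset$, that is $G_m\equiv0$ and $v_m'\leq\phi$. Now \eqref{eq:limit} gives
\begin{equation}\label{eq:exp}
v_\infty(t)=e^t,\qquad0\leq t\leq1,
\end{equation}
and therefore $\phi\geq e$.
\end{proof}

\section{Verification Theorem}\label{sec:ver}

In general $v$ is neither concave nor continuously differentiable, so the verification theorem of \cite{StTh} does not apply. The following version also identifies the loss of a given strategy.

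\begin{theorem}\label{thm:ver}
\begin{itemize}
\item[(a)] Let $g$ be locally Lipschitz and right differentiable, with $x\mapsto g(x)-x$ in $\cN$. If $cg'\leq\cM g-\beta\,\cG g$ on $[0,\infty)$, then $g\geq V$.
\item[(b)] We have $V=v$, and the band strategy is optimal for every initial capital.
\item[(c)] If $\beta>0$ and a barrier strategy with level $b$ is optimal for $x=0$, then $b$ satisfies \eqref{eq:P}.
\end{itemize}
\end{theorem}

\begin{proof}
Write $n_g(x)=g(x)-x$ and $\Lambda_g=\cM g-\beta\,\cG g$, and fix an admissible strategy. Let $T_0=0$ and let $T_1<T_2<\dots$ be the jump times of $N+B$. Up to ruin we define a process $Z$ with $Z_0=0$ as follows. For $T_i\leq s\leq t<T_{i+1}$ let
\[
Z_t-Z_s=\int_s^t\big(\Lambda_g(X_r)-c\big)\,dr-\big(n_g(X_t)-n_g(X_s)\big).
\]
At a claim time let $Z_t=Z_{t-}$, and at a jump time of $B$ let
\[
Z_t-Z_{t-}=\cG g(X_{t-})-\big(g(X_{t-}+f_t)-g(X_{t-})-\phi f_t\big)\geq0.
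\]

The process $Z$ is non-decreasing. Indeed, between two jump times $X_{r+h}\leq X_r+ch$ for $h>0$. As $n_g$ is non-decreasing and locally Lipschitz, $n_g(X_r)-Cr$ is non-increasing there for a suitable $C$ depending on the path. So an increment of $r\mapsto n_g(X_r)$ is at most the integral of its almost everywhere derivative. That derivative is at most $c\,n_g'(X_r)\leq\Lambda_g(X_r)-c$.

Now consider
\[
Q_t=e^{-\delta(t\wedge\tau)}g(X_{t\wedge\tau})+\int_0^{t\wedge\tau}e^{-\delta s}\big(dL_s-\phi f_s\,dB_s+dZ_s\big),
\]
where, as in $X$, a lump sum dividend enters immediately after its date. Between jump times $dg(X_t)=\Lambda_g(X_t)\,dt-dL_t-dZ_t$, so that
\[
dQ_t=-e^{-\delta t}\Big(\beta\,\cG g(X_t)+\lambda\int_0^\infty\big(g(X_t-y)-g(X_t)\big)\,dF_Y(y)\Big)dt.
\]
At the arrival of an investor $Q$ jumps by $e^{-\delta t}\cG g(X_{t-})$, and at a claim of size $y$ it jumps by $e^{-\delta t}(g(X_{t-}-y)-g(X_{t-}))$. Thus $Q-g(x)$ is a compensated sum of jumps. Up to time $t$ the possible jump sizes are bounded by $x+ct+c/\delta+\int_0^{t\wedge\tau}f_s\,dB_s$, which is integrable by admissibility. The compensation formula gives $\E_x[Q_t]=g(x)$. Using $g\geq0$ and letting $t\to\infty$, we obtain by monotone convergence
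\begin{equation}\label{eq:loss}
g(x)\geq\E_x\left[\int_0^\tau e^{-\delta s}(dL_s-\phi f_s\,dB_s)\right]+\E_x\left[\int_0^\tau e^{-\delta s}\,dZ_s\right].
\end{equation}
This proves (a).

For (b) take $g=v$. By Theorem \ref{thm:band}(b) the band strategy is well defined from one jump time to the next. Its funding process $f_t=a(X_{t-})-X_{t-}$ is previsible and bounded by $\bu$, and $L_t\leq x+ct+\bu B_t$, so it is admissible. Theorem \ref{thm:band}(c) and the definition of $a$ show that $Z\equiv0$. Since $X\leq\max\{x,\bu\}$ and $v(X_\tau)=0$, the first term of $Q_t$ tends to zero boundedly. So \eqref{eq:loss} holds with equality.

In the situation of (c), inequality \eqref{eq:loss} with $g=v=V$ forces $Z\equiv0$ almost surely. With positive probability $T_1>b/c$ and $T_1$ is a jump time of $B$. On this event $X_t=\min\{ct,b\}$ for $t<T_1$, so $Z\equiv0$ gives the first condition in \eqref{eq:P} and $\Lambda(b)=c$. The amount $f$ raised at $T_1$ is paid out immediately. These two actions together increase $Z$ by $G(b)+(\phi-1)f$. Hence $G(b)=0$ and $M(b)=c$.
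\end{proof}

We can now state our main result in terms of the control problem.

\begin{corollary}\label{cor:main}
Let $\rho>0$ and $\phi\geq1$, and consider all models $(c,\lambda,\delta,\beta,F_Y)$ with $\beta/(\lambda+\delta)=\rho$. The following are equivalent.
\begin{itemize}
\item[(i)] $\phi\geq\phi^*(\rho)$.
\item[(ii)] In every such model $\cA\cap\cR=\emptyset$, so the optimal band strategy never raises capital at or across a barrier.
\item[(iii)] In every such model a barrier strategy with level $\bl$ is optimal for all $x\in[0,\bl]$.
\item[(iv)] In every such model with Erlang claims and positive safety loading, some barrier strategy is optimal for $x=0$.
\end{itemize}
In particular these statements hold if $\phi\geq2$ or $\rho(\phi-1)\geq1$. Furthermore, $\cR\subset[0,\bl)$ holds in every such model if and only if $\phi\geq e$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:large}(a) shows that (i) implies (ii). Under (ii) the band strategy started in $[0,\bl]$ never exceeds $\bl$. Since $[0,\bl)\subset\cC$, it is a barrier strategy, which gives (iii) and hence (iv). By Theorems \ref{thm:small}(a) and \ref{thm:ver}(c), (iv) implies (i). The two sufficient conditions follow from $\phi^*(\rho)<\min\{2,1+1/\rho\}$. The last assertion combines Theorems \ref{thm:large}(b) and \ref{thm:small}(b).
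\end{proof}

Let $V_0$ be the value function for $\beta=0$. For exponential claims, \cite[Proposition 1]{StTh} shows that funding is worthless exactly if $\phi\geq V_0'(0)$. For arbitrary claims this criterion remains correct up to the factor $e$.

\begin{corollary}\label{cor:classical}
For every claim size distribution we have
\[
V_0'(y)\leq e\,V_0'(x),\qquad0\leq x\leq y.
\]
For $\beta>0$ the identity $V=V_0$ holds if and only if $\phi\geq\phi_0:=\sup_{x\geq0}V_0'(x)$, and
\[
V_0'(0)\leq\phi_0\leq e\,V_0'(0).
\]
In neither display can $e$ be replaced by a smaller constant valid for all models.
\end{corollary}

\begin{proof}
Consider the model with $\beta=0$. If $x\geq\bl$, apply Proposition \ref{prop:key}(b) at $\bl$. Otherwise $V_0'=\Lambda/c$ is lower semicontinuous on $[0,x]$, and we apply it at a point where $V_0'$ attains its minimum over $[0,x]$. This proves both displays.

If $\phi\geq\phi_0$, then $\cG V_0=0$, and Theorem \ref{thm:ver}(a) gives $V_0\geq V\geq V_0$. If $\phi<\phi_0$, choose $x$ with $V_0'(x)>\phi\geq1$. Then $cV_0'(x)=\cM V_0(x)$ and $\cG V_0(x)>0$. So $V_0$ violates \eqref{eq:HJB}, whereas $V$ solves it.

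For sharpness take $\phi=e$ and $\rho=1$ in the proof of Theorem \ref{thm:small}. By Theorem \ref{thm:large}(b) we have $\cR\subset[0,\bl)$ for all $m$ and $\delta$, so the construction there applies. At $\delta_m$ the funding region is empty. Hence $v_m$ is also the value function without funding, and $v_m'(0)=1$ by \eqref{eq:crit}. By \eqref{eq:exp} we have $\limsup_m\sup_xv_m'(x)\geq e$.
\end{proof}

\section{Numerical illustration}

Some rounded values of the threshold \eqref{eq:phistar} are the following.
\begin{center}
\begin{tabular}{c|cccccc}
$\rho$ & $0.1$ & $0.5$ & $1$ & $2$ & $5$ & $20$\\\hline
$\phi^*(\rho)$ & $1.85$ & $1.67$ & $1.55$ & $1.40$ & $1.20$ & $1.05$
\end{tabular}
\end{center}
The example in \cite{StTh} has $\lambda=1$, $\delta=0.02$, $\beta=2$ and $\phi=1.5$, so that $\phi^*(\rho)\approx1.40<\phi$. For these parameters a single barrier remains optimal from zero if the exponential claims are replaced by any other distribution and the premium rate by any other rate.

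We finish with a model below the threshold which can be solved by hand. Let all claims have size one, and take
\[
c=1.3,\qquad\lambda=1,\qquad\delta=0.1,\qquad\beta=1,\qquad\phi=1.05.
\]
Put $\alpha=\gamma/c=21/13$ and $\Delta=281/262\approx1.073$. Let $r\approx0.91$ be the unique solution in $(0,1)$ of
\[
(1+\alpha r)\,e^{\alpha(1-r)}=1+\alpha(2\Delta-1).
\]
Define a continuous function $g$ on $[0,\infty)$ by $g(0)=315/262$ and
\[
g'(x)=\begin{cases}
\frac12+\frac12(1+\alpha r)\,e^{\alpha(x-r)},&\text{if }r\leq x<1,\\
1,&\text{otherwise}.
\end{cases}
\]
The equation for $r$ says that $g(1)-g(0)=\Delta$. Since $g$ is convex on $[0,1]$ and $\Delta>\phi$, we have $\cG g(x)=g(1)-g(x)-\phi(1-x)>0$ for $x<1$, while $\cG g(x)=0$ for $x\geq1$. Substitution gives
\[
\cM g(x)-\beta\,\cG g(x)=\begin{cases}
c+1.05\,x,&\text{if }0\leq x<r,\\
c\,g'(x),&\text{if }r\leq x<1,\\
c+1.1\,(x-1)-\big(g(x-1)-g(0)\big),&\text{if }x\geq1.
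\end{cases}
\]
The last expression exceeds $c$ for $x>1$, because $g(y)-g(0)\leq\Delta y$ and $\Delta<1.1$. So Theorem \ref{thm:ver}(a) applies. The band strategy with
\[
\cA=\{0,1\},\qquad\cB=(0,r)\cup(1,\infty),\qquad\cC=[r,1),\qquad a(x)=\max\{x,1\}
\]
has $Z\equiv0$ in the proof of that theorem. It is therefore optimal, and $g=V$.

At zero this insurer pays out all premiums, and nevertheless buys one unit of capital at the price $1.05$ as soon as an investor appears. Saving up to the level at which a claim can be survived is too slow, but jumping there is worth the cost. The value is $V(0)\approx1.202$, compared with $c/(\lambda+\delta)\approx1.182$ for staying at zero without funding. The level $0$ violates the third condition in \eqref{eq:P}, the level $1$ violates the first, and no other level lies in $\cA$. So no barrier strategy is optimal for zero initial capital.

\end{document}
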